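# A Characterization of All Solution Concepts with the Reduction Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution concept of multicriteria combinatorial optimization has the reduction property if fixing some objectives at optimal values and optimizing the others returns exactly the optimal solutions with these values. We determine all such concepts that are defined on every finite set of objective vectors, for every number of objectives. They are the lexicographic compositions, possibly infinite, of three kinds of tests: comparison of sums $\sum_q g(f_q)$, and lexicographic comparison starting from the first or from the last objective. No symmetry, monotonicity, continuity or underlying order is assumed. For positive real objectives we also list explicitly those concepts which are in addition Borel measurable and independent of the common unit of measurement. They are built from power sums, lexicographic max-ordering and one tie-breaking rule.

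**Keywords:** Multiple Criteria, Solution Concepts, Reduction Property, Separability, Lexicographic Order, Max-Ordering

**AMS subject classification:** 90C29, 90B50, 91B14, 06F20

## 1 Introduction

A multicriteria combinatorial optimization problem consists of a finite set $\mathcal F$ of feasible solutions and objectives $f_1,\dots,f_Q:\mathcal F\to A$. The set of values $A$ is typically $\mathbb N$ or $(0,\infty)$. A solution concept says which solutions count as optimal. We assume that it depends only on the set $f(\mathcal F)$ of objective vectors and is defined for all finite sets and all $Q$. Weights, if there are any, are regarded as part of the objectives.

Suppose that some objectives are fixed at the values they take in an optimal solution. The others, in their original order, form a smaller problem. The *reduction property* of Ehrgott [5] requires that the same concept, applied to this problem, return exactly the original optimal solutions with the fixed values. The sum of the objectives and lexicographic optimality have this property, while Pareto optimality and max-ordering do not. We ask which other concepts have it. The closest earlier results are the following. Most come from social choice theory, where the related axioms are called consistency and separability.

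**Lexicographic max-ordering** This concept, Lex-MO for short, sorts each objective vector nonincreasingly and compares the results lexicographically. Ehrgott [5] introduced the reduction property in order to characterize it. His second axiom, regularity, demands that the worst objective be minimized, and thus excludes most other concepts from the start.

**Continuous concepts** By Debreu [3], continuous separable orders with at least three essential real coordinates are additive. If they are also symmetric, strictly monotone and scale invariant, they are given by a power mean, see Roberts [15] and Moulin [12]. Lensberg [11] derived additivity for continuous, Pareto optimal, consistent solutions of convex bargaining problems. Continuity rules out the lexicographic order and the Lex-MO order.

**Symmetric concepts** Without continuity, separable orders with a fixed number of coordinates need not be additive [10]. Pivato [14] showed that permutation invariant separable orders on infinite products have additive representations in ordered abelian groups. Here both symmetry and the existence of an order are assumptions.

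**Invariant concepts** Deschamps and Gevers [4] considered symmetric, strictly monotone, separable orders on $\mathbb R^Q$, $Q\ge3$, that are invariant under common positive affine transformations. Such an order is Lex-MO, its mirror image, or some refinement of the sum. Their theorem does not determine the refinements. See [2] for a survey. For real-valued statistics of random variables, exponential moments together with the maximum and minimum also appear in the classification of Mu, Pomatto, Strack and Tamuz [13], under different axioms.

Our first result, Theorem 1, assumes only the reduction property. It shows that sums and the two lexicographic orders generate all concepts with this property. In particular, the numbering of the objectives can matter only through lexicographic tests. This is an analogue for orders of Ryll-Nardzewski's theorem [16] that an infinite random sequence whose subsequences all have the same law is exchangeable.

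Theorem 2 turns this description into an explicit list for scale invariant Borel concepts, still without symmetry or monotonicity. As a consequence we determine the refinements in the theorem of Deschamps and Gevers, for Borel orders that are given consistently for all $Q$.

Section 2 defines the orders that occur. Section 3 shows that the reduction property yields an order and an additive representation. Sections 4 and 5 contain the two characterizations, and Section 6 draws conclusions.

## 2 Chains of Tests

By an *order* we mean a family of total preorders $\preceq$, one on each $A^Q$, $Q\geq 1$. Smaller vectors are better, and ties are allowed. The *sign of the comparison* of $x$ with $y$ is $+1$, $0$ or $-1$ according as $x\succ y$, $x\sim y$ or $x\prec y$.

**Definition 1** *The following orders are called **tests**.*

1. *The **sum test** of a function $g:A\to\mathbb R$ compares $\sum_q g(x_q)$ with $\sum_q g(y_q)$.*
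2. *The **forward test** of a total preorder on $A$ compares $x_q$ with $y_q$ at the first index $q$ where they are not tied. If there is no such index, $x$ and $y$ are tied.*
3. *The **backward test** does the same at the last such index.*

**Definition 2** *A **chain** is a totally ordered family of tests such that, for all $x,y\in A^Q$, either every test ties $x$ and $y$ or there is a first test that does not. That first test decides the comparison.*

A chain defines an order. Indeed, if $x\preceq y\preceq z$ and not both comparisons are ties, then the earliest test that decides one of them also decides $x\prec z$. One chain *followed by* another is again a chain. Lex-MO is a chain: take the sum tests of the indicator functions $1_{\{v\}}$, in decreasing order of $v$.

For the rest of this section let $A=(0,\infty)$. A *reflection* of an order is obtained by any combination of three operations: reversing the order, reversing the numbering of the objectives, and replacing each value $v$ by $1/v$.

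**Definition 3** *Let $(p_k,\varepsilon_k)_{k\ge1}$ be an empty, finite or infinite sequence in $\mathbb R\times\{\pm1\}$. Put $p_0=0$, and let $j_k$ be the number of indices $0\le i<k$ with $p_i=p_k$. A **power chain** consists of the sum tests of*
$$g_k(v)=\varepsilon_k\,v^{p_k}(\ln v)^{j_k},\qquad k=1,2,\dots$$
*If the sequence is empty or finite, these tests may be followed by Lex-MO or one of its reflections.*

**Definition 4** *Let $1\le\kappa<\infty$, let $T$ be $[1,\kappa)$ or $[1,\kappa]$, and let $\varepsilon=\pm1$. For $x\ne y$ let $t$ be the largest value that occurs in a coordinate where $x$ and $y$ differ, and let $q$ be the first such coordinate containing $t$. Let $M$ be the largest value, if any, that occurs a different number of times in $x$ and in $y$.*

*If $M$ exists and $t/M\in T$, the **threshold order** compares $x$ and $y$ by Lex-MO (for $\varepsilon=1$) or by its reverse (for $\varepsilon=-1$). Otherwise it compares $x_q$ with $y_q$.*

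*A **tie-breaker** is the usual lexicographic order, a threshold order, or a reflection of one of these.*

A threshold order is a chain. For each $v$, give priority $v$ to the forward test of the preorder defined by $1_{\{v\}}$, and priority $\kappa v$ to the sum test of $\varepsilon1_{\{v\}}$. Apply the tests by decreasing priority. At equal priority the sum test comes first if and only if $\kappa\in T$.

**Example 1** *Consider the five solutions of Table 1.*

| $F$ | $f(F)$ | $\sum f_q$ | $\sum f_q^2$ |
|---|---|---|---|
| a | (1,5,6) | 12 | 62 |
| b | (2,3,7) | 12 | 62 |
| c | (1,3,8) | 12 | 74 |
| d | (4,4,5) | 13 | 57 |
| e | (6,5,1) | 12 | 62 |

Table 1: Objective Vectors and Power Sums in Example 1

*Lex-MO selects d, and the lexicographic order selects c. The power chain with sequence $(1,+1),(2,+1)$ selects a, b and e. Appending Lex-MO leaves a and e, and the lexicographic tie-breaker then leaves a.*

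## 3 Solution Concepts

In this section and the next, $A$ is an arbitrary nonempty set.

**Definition 5** *A **solution concept** $C$ assigns to each finite nonempty $X\subseteq A^Q$, for each $Q\ge1$, a nonempty subset $C(X)\subseteq X$. A solution $F$ is optimal if $f(F)\in C(f(\mathcal F))$. We say that $C$ is **defined by** an order if $C(X)$ is always the set of minimal elements of $X$.*

This includes the triples $(p,\theta,\preceq)$ of [5]. We do not require that $C$ minimize for $Q=1$.

**Definition 6** *For $\emptyset\neq K\subseteq\{1,\dots,Q\}$ let $x_K$ be the corresponding subsequence of $x$, and put*
$$X^{y,K}=\{x_K: x\in X,\ x_q=y_q\ \ \forall q\notin K\}.$$
*The concept $C$ has the **reduction property** if $C(X^{y,K})=C(X)^{y,K}$ for all $X$, all $K$ and all $y\in C(X)$.*

An order is *separable* if deleting a coordinate in which $x$ and $y$ agree never changes their comparison. Tests and chains are separable.

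**Proposition 1** *A solution concept has the reduction property if and only if it is defined by a separable order.*

**Proof:**
Let $C$ be defined by a separable order and let $y\in C(X)$. Among the vectors of $X$ that agree with $y$ outside $K$, the minimal ones are those tied with $y$, that is, those in $C(X)$. Separability now gives the reduction property.

Conversely, assume the reduction property. We first show that
$$a,b\in X\cap Y,\quad a\in C(X),\quad b\in C(Y)\quad\Longrightarrow\quad a\in C(Y).\tag{1}$$
Let $a\ne b$ and consider the problem with $2Q$ objectives
$$Z=(\{a\}\times Y)\cup(Y\times\{b\})\cup(\{b\}\times X)\cup(X\times\{a\}).$$
Each of the four parts is exactly the set obtained from $Z$ by fixing one half of the coordinates. So if $C(Z)$ meets a part, it meets it in the copy of $C(X)$ or $C(Y)$.

If $C(Z)$ meets the first part, it therefore contains $(a,b)$, which lies in the second. If it meets the second, it contains $(b,b)$, which lies in the third. If it meets the third, it contains $(b,a)$, which lies in the fourth. If it meets the fourth, it contains $(a,a)$, which lies in the first. As $C(Z)\neq\emptyset$, we get $(a,a)\in C(Z)$, and the first part gives $a\in C(Y)$.

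The passage from (1) to an order is due to Arrow [1]. Put $x\preceq y$ if $x\in C(\{x,y\})$. Applying (1) to $X$ and its two-element subsets, in both directions, gives
$$C(X)=\{x\in X:x\preceq y\ \ \forall y\in X\}.$$
Let $x\preceq y\preceq z$ and $W=\{x,y,z\}$. By (1), $z\in C(W)$ implies $y\in C(W)$, which implies $x\in C(W)$. Hence $x\in C(W)$ and $x\preceq z$. Separability is the reduction property for two-element sets. □

The next result gives additivity without symmetry. We verify a cancellation condition of the kind studied in [10].

**Proposition 2** *For every separable order there are a totally ordered abelian group $\Gamma$ and maps $\varphi_r:A\to\Gamma$, $r\in[0,1]$, with the following property. For all positions $r_1<\dots<r_Q$, the comparison of $x$ with $y$ has the sign of*
$$\sum_{q=1}^Q\big(\varphi_{r_q}(x_q)-\varphi_{r_q}(y_q)\big).\tag{2}$$

**Proof:**
First regard the symbols $\varphi_r(a)$ as a basis of a rational vector space. Call the vector (2) *weak* if $x\succeq y$ and *strict* if $x\succ y$. We claim that a finite sum of weak vectors, at least one of them strict, is not zero.

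Suppose that it is zero. For a position $r$, list the pairs $(x_q,y_q)$ which the summands place at $r$ as $(u_1,v_1),\dots,(u_n,v_n)$. Since the sum vanishes, there is a permutation $\pi$ with $v_i=u_{\pi(i)}$. Put $u^k=(u_{\pi^k(1)},\dots,u_{\pi^k(n)})$. For each $k$, the coordinates of $u^k$ and $u^{k+1}$ form the same $n$ pairs, in some arrangement. The sequence $(u^k)$ is periodic, so $u^k\preceq u^{k+1}$ for some $k$.

Choose such a pair of blocks at every position that occurs, and concatenate the blocks by increasing position. This gives vectors $\bar x,\bar y$. Changing one block at a time shows $\bar x\preceq\bar y$. On the other hand, each summand occupies a subsequence of the coordinates, in its original order. Changing one summand at a time shows $\bar x\succ\bar y$. This contradiction proves the claim.

Let $D$ be the rational convex cone generated by the weak vectors, and let $\Gamma$ be the quotient of the space by $D\cap(-D)$. The image of $D$ is a pointed cone, so by Zorn's lemma it is contained in the nonnegative cone of a total order. Ties are mapped to zero. By the claim, strict vectors are mapped to positive elements. □

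We shall use standard facts on totally ordered abelian groups, see [6]. Write $\gamma=O(\eta)$ if $|\gamma|\le N|\eta|$ for some $N\in\mathbb N$, and $\gamma\ll\eta$ if $N|\gamma|<|\eta|$ for all $N$. Write $\gamma\asymp\eta$ if $\gamma=O(\eta)$ and $\eta=O(\gamma)$. The $\asymp$-classes of nonzero elements are the *Archimedean classes*.

For $\eta\ne0$ and $\gamma=O(\eta)$, Hölder's theorem gives a real ratio $[\gamma:\eta]$. It is additive in $\gamma$, vanishes exactly if $\gamma\ll\eta$, and otherwise has the sign $\operatorname{sgn}\gamma\operatorname{sgn}\eta$. Ratios obey the chain rule.

A subgroup is *convex* if with $\eta$ it contains every $\gamma=O(\eta)$. The quotient by a convex subgroup is totally ordered.

## 4 Characterization of the Reduction Property

Fix a separable order and a representation as in Proposition 2. We have to find out how $\varphi_r$ can depend on $r$.

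A *segment* is an interval $P=[r,s]\subseteq[0,1]$ with $r<s$. For a pair $e=(a,b)\in A^2$ put
$$e(r)=\varphi_r(a)-\varphi_r(b),\qquad e(P)=e(r)-e(s),\qquad m(P,e)=|e(P)|.$$
The sign of $e(P)$ is that of the comparison of $(a,b)$ with $(b,a)$, so it does not depend on $P$. Hence $m(P,e)$ is additive under subdivision of $P$. Write $a\sqsubseteq b$ if $e(P)\le0$. This is a total preorder on $A$, since it is represented by $\varphi_r-\varphi_s$. We call $e$ *active* if $e(P)\neq0$.

**Lemma 1** *One can assign to each active pair a **level** $\ell(a,b)=\ell(b,a)$ in a totally ordered set, and to all other pairs the value $\ell=-\infty$, so that the following holds.*

1. *If $\ell(e)>\ell(e')$, then $m(P,e)\gg m(P',e')$ for all segments $P,P'$.*
2. *Each level is **forward** or **backward**. For pairs $e,e'$ of the same forward level, $m(P,e)\gg m(P',e')$ whenever $\min P<\min P'$. For a backward level this holds whenever $\max P>\max P'$.*
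3. *If $a\sqsubseteq b\sqsubseteq c$, then $\ell(a,c)=\max\{\ell(a,b),\ell(b,c)\}$.*

*The levels, their order and their directions depend only on $\preceq$.*

**Proof:**
Let $e,e'$ be active and $P,P'$ disjoint. Then $m(P,e)-m(P',e')$ is an expression (2) with $Q=4$. Its sign depends only on $e$, on $e'$, and on which segment lies to the left. If it is nonnegative, splitting $P$ into $N$ pieces gives $m(P,e)\ge N\,m(P',e')$ for all $N$, so $m(P,e)\gg m(P',e')$. We then say that $e$ *wins* in this arrangement. If it is negative, splitting $P'$ shows that $e'$ wins.

Write $e\trianglerighteq e'$ if $e$ wins in at least one of the two arrangements. This relation is reflexive and total. To see transitivity, let $e\trianglerighteq e'\trianglerighteq e''$. Take $P'\subset(0,1)$ and disjoint segments $P,P''$ on the required sides of $P'$. Then $m(P,e)\gg m(P',e')\gg m(P'',e'')$. We define the levels as the classes of this preorder.

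1. We may assume that $e'$ is active. Then $e$ wins in both arrangements. If the midpoint of $P$ is interior to $P'$, cut $P'$ there. Each of the at most two pieces is disjoint from some subsegment of $P$, and the assertion follows.

2. Two pairs of the same level win in one arrangement each. So either the left pair wins in both arrangements, or the right pair does. Placing $e,e',e$ on three successive disjoint segments shows that this is the side from which $e$ wins against itself. The same is true of $e'$, so the side depends only on the level. Call the level forward if it is the left side. If $\min P<\min P'$, then $P$ has a subsegment to the left of $P'$, which gives the assertion. The backward case is symmetric.

3. We have $m(P,(a,c))=m(P,(a,b))+m(P,(b,c))$. By part 1, $\ell(a,c)$ can be neither larger than both other values nor smaller than one of them. □

By part 3, for each level $\ell$ the relation $\ell(a,b)<\ell$ is an equivalence relation on $A$ whose classes are intervals with respect to $\sqsubseteq$. So $\sqsubseteq$ orders the classes totally, and this defines a total preorder on $A$. The *test of level $\ell$* is the forward test of this preorder if $\ell$ is forward. It is the backward test of the reversed preorder if $\ell$ is backward.

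Let $\Gamma_\ell$ be the convex subgroup generated by all $m(P,e)$ with $\ell(e)=\ell$ and $P\subset(0,1)$, and let $\Gamma_{-\infty}=\{0\}$. These subgroups increase with $\ell$. Finally put
$$\ell(x,y)=\max_q\ell(x_q,y_q),\qquad\psi(x,y)=\sum_q\big(\varphi_{1/2}(x_q)-\varphi_{1/2}(y_q)\big).$$
The test of level $\ell$ ties $x$ and $y$ exactly if $\ell(x,y)<\ell$.

**Lemma 2** *Let $\ell=\ell(x,y)$. If $\ell=-\infty$ or $\psi(x,y)\notin\Gamma_\ell$, then the comparison of $x$ with $y$ has the sign of $\psi(x,y)$. Otherwise it is decided by the test of level $\ell$.*

**Proof:**
Put $e_i=(x_i,y_i)$ and choose positions in $(0,1)$. The comparison has the sign of $w=\sum_ie_i(r_i)$, and $w-\psi(x,y)\in\Gamma_\ell$. This proves the first assertion.

Now let $\ell$ be forward, and let $q$ be the first index with $\ell(e_q)=\ell$. Exchanging $x$ and $y$ if necessary, assume $e_q(P)>0$, so that the test of level $\ell$ prefers $y$. Suppose that nevertheless $x\preceq y$. We show that $\psi(x,y)\notin\Gamma_\ell$. With $\psi_1=\sum_ie_i(1)$ we have
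$$0\ge w=\psi_1+\sum_ie_i([r_i,1]).$$
By Lemma 1, all terms of the last sum with $i\neq q$ are $\ll e_q([r_q,1])$. Hence
$$-2\psi_1\ge m([r_q,1],e_q).$$
The left side does not depend on the positions, and $r_q>0$ can be chosen arbitrarily small. So part 2 of Lemma 1 gives $\psi_1\gg m(P,e)$ for all $P\subset(0,1)$ and all $e$ of level $\ell$. Thus $\psi_1\notin\Gamma_\ell$. Moreover
$$\psi(x,y)-\psi_1=\sum_ie_i([\tfrac12,1])\ll m([\tfrac14,\tfrac12],e_q)\in\Gamma_\ell,$$
so $\psi(x,y)\notin\Gamma_\ell$.

If $\ell$ is backward, use the last index of level $\ell$ and the decomposition $w=\sum_ie_i(0)-\sum_ie_i([0,r_i])$ in the same way. □

We can now prove the first main result. Sum tests are obtained from Archimedean classes as in the embedding theorem of Hausner and Wendel [8].

**Theorem 1** *For any set of values $A$, a solution concept has the reduction property if and only if it is defined by a chain of sum tests, forward tests and backward tests.*

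**Proof:**
Chains are separable, so sufficiency follows from Proposition 1. For necessity we apply Propositions 1 and 2 and the constructions above.

For each Archimedean class $s$ of $\Gamma$ choose a positive $\gamma_s\in s$. Since $\mathbb R$ is divisible, $[\,\cdot:\gamma_s]$ extends to a homomorphism $\pi_s:\Gamma\to\mathbb R$. The *test of class $s$* is the sum test of $\pi_s\circ\varphi_{1/2}$. It ties $x$ and $y$ if $\psi(x,y)\ll\gamma_s$, and it returns the sign of $\psi(x,y)$ if $\psi(x,y)\in s$.

Arrange the tests of the classes by decreasing class, and the tests of the levels by decreasing level. Let the test of class $s$ precede the test of level $\ell$ exactly if $\gamma_s\notin\Gamma_\ell$. This is a total order, because the $\Gamma_\ell$ are increasing convex subgroups.

Let $\ell=\ell(x,y)$ and $\psi=\psi(x,y)$. There are three cases.

- If $\psi\notin\Gamma_\ell$, consider the test of the class of $\psi$. It is preceded only by tests of higher classes and of levels above $\ell$. All of these tie, and it returns the sign of $\psi$.
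- If $\psi\in\Gamma_\ell$ and $\ell\ne-\infty$, consider the test of level $\ell$. It is preceded only by tests of higher levels and of classes with $\gamma_s\gg\psi$. All of these tie, and it does not.
- If $\psi=0$ and $\ell=-\infty$, all tests tie.

So the family is a chain, and by Lemma 2 it defines the given order. □

## 5 Characterization of Scale Invariant Concepts

The functions and preorders in Theorem 1 are unrestricted. Two mild requirements reduce them to those of Definitions 3 and 4.

**Definition 7** *Let $A=(0,\infty)$. A solution concept is **scale invariant** if $C(\lambda X)=\lambda C(X)$ for all $\lambda>0$. It is **Borel** if $\{(x,y):x\in C(\{x,y\})\}$ is a Borel set for each $Q$. It is **symmetric** if it commutes with permutations of the objectives.*

In the proofs we take logarithms. Thus $A=\mathbb R$, and scale invariance becomes invariance under common translations of all values.

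**Lemma 3** *A translation invariant Borel total preorder on $\mathbb R$ is $\le$, $\ge$ or trivial.*

**Proof:**
The set $S=\{a:a\succeq0\}$ is a Borel semigroup with $S\cup(-S)=\mathbb R$, so it has positive measure. By Steinhaus' theorem $S+S\subseteq S$ contains an interval. For $n\geq1$ we have $na\in S$ if and only if $a\in S$. Hence $S$ contains $[0,\infty)$ or $(-\infty,0]$. If it contains any further point, it is $\mathbb R$. □

We first treat the symmetric part of the order. Let $\mathcal R$ be the ring of finitely supported functions $\mu:\mathbb R\to\mathbb Z$ under convolution. Let $\delta_a$ be the unit mass at $a$, so that $\delta_a*\mu$ is a translate of $\mu$. Put
$$\|\mu\|=\sum_a|\mu(a)|,\qquad \langle\mu,g\rangle=\sum_a\mu(a)g(a).$$
For $\mu\ne0$ let $M(\mu)$ be the largest point of the support, and let $\operatorname{lc}\mu=\mu(M(\mu))$. The ideal $I=\{\mu:\langle\mu,1\rangle=0\}$ consists of the elements
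$$\mu_{x,y}=\sum_q(\delta_{x_q}-\delta_{y_q}).$$
Lex-MO compares $x$ with $y$ by the sign of $\operatorname{lc}\mu_{x,y}$.

Call a homomorphism $\chi$ from $I$ to a totally ordered abelian group *admissible* if $\operatorname{sgn}\chi(\mu_{x,y})$ is a translation invariant Borel function of $(x,y)$ for each $Q$. Given such a $\chi$, we use it to transfer signs, inequalities, ratios and the symbols $O,\ll,\asymp$ to $I$. All of these are defined by countably many sign conditions, so they are translation invariant and Borel. We call $\mu$ *null* if $\chi(\mu)=0$.

**Lemma 4** *Let $\chi$ be admissible. Each non-null $\mu\in I$ has an **exponent** $p\in[-\infty,\infty]$, in the following sense:*

- *$p$ is real and $[\delta_a*\mu:\mu]=e^{pa}$ for all $a$, or*
- *$p=\infty$ and $\delta_a*\mu\gg\mu$ for all $a>0$, or*
- *$p=-\infty$ and $\delta_a*\mu\ll\mu$ for all $a>0$.*

*The translates of $\mu$ and all $\nu\asymp\mu$ have the same exponent.*

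**Proof:**
We may assume $\mu>0$. By Lemma 3 the map $a\mapsto\delta_a*\mu$ is monotone. So the subgroup $\{a:\delta_a*\mu\asymp\mu\}$ is an interval, hence $\{0\}$ or $\mathbb R$. In the first case $p=\pm\infty$. In the second, $[\delta_a*\mu:\mu]$ is a positive, monotone, multiplicative function of $a$, hence an exponential. The last assertion follows from translation invariance and the chain rule. □

If $\mu$ has exponent $\infty$, then for every nonzero $\nu\in\mathcal R$
$$\nu*\mu\asymp\delta_{M(\nu)}*\mu,\qquad\operatorname{sgn}(\nu*\mu)=\operatorname{sgn}(\operatorname{lc}\nu)\operatorname{sgn}\mu.\tag{3}$$
For exponent $-\infty$ the same holds with the smallest point of the support of $\nu$.

We now describe the comparisons left undecided by $d\ge0$ tests of a power chain. Given $p_0=0,p_1,\dots,p_d$, let $u_k(a)=a^{j_k}e^{p_ka}$, with $j_k$ as in Definition 3 and $u_0=1$. Put
$$V=\operatorname{span}(u_0,\dots,u_d),\qquad J=\{\mu\in\mathcal R:\langle\mu,g\rangle=0\ \ \forall g\in V\},$$
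and let $u(a)=(u_k(a)-u_k(0))_{k=1}^d\in\mathbb R^d$. The space $V$ is translation invariant, so $J$ is an ideal. For any further exponent $p_{d+1}=p$ we have $u_{d+1}(\cdot+h)-e^{ph}u_{d+1}\in V$, and therefore
$$\langle\delta_h*\mu,u_{d+1}\rangle=e^{ph}\langle\mu,u_{d+1}\rangle\qquad\forall\mu\in J.\tag{4}$$
Recall that a nontrivial linear combination of distinct functions $a^je^{pa}$, $p\in\mathbb R$, has only finitely many real zeros, counted with multiplicity.

Below, $\Lambda$ is always a bounded open interval. We write $I(\Lambda)$ and $J(\Lambda)$ for the elements of $I$ and $J$ supported in $\Lambda$.

**Lemma 5** *For every $\Lambda$ the following holds.*

1. *There are an open ball $B\subseteq\mathbb R^d$ around $0$, a point $c\in\Lambda^d$ and a continuous $\xi:B\to\Lambda^d$ such that $\sigma(z)=\mu_{\xi(z),c}$ satisfies $\langle\sigma(z),u\rangle=z$. Consequently $\langle\cdot,u\rangle$ maps $I(\Lambda)$ onto $\mathbb R^d$.*
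2. *The translates of the elements of $J(\Lambda)$ generate the group $J$.*

**Proof:**
1. The functions $u_1',\dots,u_d'$ are linearly independent on $\Lambda$. So there is $c\in\Lambda^d$ for which $u'(c_1),\dots,u'(c_d)$ is a basis of $\mathbb R^d$. Apply the inverse function theorem to $x\mapsto\sum_i(u(x_i)-u(c_i))$. A subgroup of $\mathbb R^d$ containing $B$ is $\mathbb R^d$. For $d=0$ take $\sigma=0$.

2. Let $\Lambda$ have length $3\lambda$. The generated subgroup $H$ contains all elements of $J$ whose support has diameter less than $3\lambda$. Let $\mu\in J$ be supported in $[s,t]$ with $t-s\ge3\lambda$. For each $a\in(t-\lambda,t]$, part 1 yields $\nu\in\mathcal R$ supported in $(t-2\lambda,t-\lambda)$ with $\delta_a-\nu\in J$. Then $\delta_a-\nu\in H$. So $\mu$ is congruent modulo $H$ to an element of $J$ supported in $[s,t-\lambda]$. Repeating this step gives $\mu\in H$. □

Fix one such $\sigma$ and $B$. On the nonempty open set $\Omega=\{(a,z):z\in B,\ z+u(a)\in B\}$ define
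$$\beta(a,z)=\delta_a-\delta_0+\sigma(z)-\sigma(z+u(a))\in J.$$
The next lemma shows that any nonmeager part of this family controls $J$. It uses two classical results.

- The Kuratowski–Ulam theorem [9, 8.41]: a Borel subset of a product of two Polish spaces is meager if and only if its sections are meager for a comeager set of parameters.
- The Steinitz lemma [7]: finitely many vectors of norm at most $1$ in $\mathbb R^d$ with sum zero can be ordered so that all partial sums have norm at most $d$.

**Lemma 6** *For every nonmeager Borel set $E\subseteq\Omega$ there is an interval $\Lambda$ with the following property. For each $\mu\in J(\Lambda)$ there are arbitrarily small $h$ such that $\delta_h*\mu$ is a sum of $\|\mu\|$ terms $\pm\beta(\omega)$ with $\omega\in E$.*

**Proof:**
The set $E$ is comeager in a box $\Lambda\times Z\subseteq\Omega$, where $Z$ is an open ball of radius $2\rho$. Shrink $\Lambda$ so that $(d+1)\operatorname{diam}u(\Lambda)<\rho$. For all $a$ in a comeager set $\Lambda'\subseteq\Lambda$, the section $E_a$ is comeager in $Z$.

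Let $\mu\in J(\Lambda)$ and $\|\mu\|=2n$. For all small $h$ outside a meager set, $\delta_h*\mu=\mu_{x,y}$ with $x,y\in(\Lambda')^n$. The vectors $u(x_i)-u(y_i)$ have sum zero. Order the pairs $(x_i,y_i)$ by the Steinitz lemma, and let $s_0=0,s_1,\dots,s_n=0$ be the partial sums.

For $z$ within distance $\rho$ of the centre of $Z$, all points
$$z_i=z+u(y_1)+s_{i-1}-u(y_i)$$
lie in $Z$. For comeagerly many such $z$, all $(x_i,z_i)$ and $(y_i,z_i)$ lie in $E$. Fix one such $z$ and put $w=z+u(y_1)$. Then
$$\beta(x_i,z_i)-\beta(y_i,z_i)=\delta_{x_i}-\delta_{y_i}-\sigma(w+s_i)+\sigma(w+s_{i-1}).$$
The sum over $i$ telescopes to $\mu_{x,y}$. □

**Lemma 7** *Let $p\in\mathbb R$, and let $L:J\to\mathbb R$ be additive with $L(\delta_h*\mu)=e^{ph}L(\mu)$ for all $h$ and $\mu$. If $L\circ\beta$ is Borel, then $L$ is a multiple of $\langle\cdot,u_{d+1}\rangle$, where $p_{d+1}=p$.*

**Proof:**
For some $N$ we have $|L\circ\beta|\le N$ on a nonmeager Borel set. Letting $h\to0$ in Lemma 6 gives $|L(\mu)|\le N\|\mu\|$ on some $J(\Lambda)$. After translating and changing $N$, we may take $\Lambda=(-3\rho,3\rho)$.

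Rationally independent integer vectors are independent over $\mathbb R$. So $L$ extends linearly to the real span of $J(\Lambda)$, and the bound persists by density. The Hahn–Banach theorem gives a bounded $g:\Lambda\to\mathbb R$ with $L=\langle\cdot,g\rangle$ on $J(\Lambda)$.

Let $\Lambda_0=(-2\rho,2\rho)$ and $|h|<\rho$. The function $g_h=g(\cdot+h)-e^{ph}g$ annihilates $J(\Lambda_0)$. So for $\mu\in I(\Lambda_0)$ the value $\langle\mu,g_h\rangle$ is an additive function of $\langle\mu,u\rangle$. By part 1 of Lemma 5 this function is defined on $\mathbb R^d$ and bounded on a ball, hence linear. Taking $\mu=\delta_a-\delta_0$ shows that $g_h$ agrees on $\Lambda_0$ with an element of $V$.

Put
$$G(a)=e^{-pa}g(a),\qquad W=e^{-pa}V,\qquad W^+=W+\mathbb R\,a^{j_{d+1}},$$
and write $\Delta_hG=G(\cdot+h)-G$. We have shown that $\Delta_hG$ agrees on $\Lambda_0$ with an element of $W$ whenever $|h|<\rho$.

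Fix $k\in(0,\rho)$. The operator $\Delta_k$ maps $W^+$ into $W$, and its kernel is the space of constants. By counting dimensions it is onto. Choose $G_0\in W^+$ such that $G_1=G-G_0$ satisfies $\Delta_kG_1=0$ on $\Lambda_0$.

For $|h|<\rho$ let $w_h\in W$ agree with $\Delta_hG_1$ on $\Lambda_0$. On $(-\rho,\rho)$ we have $\Delta_kw_h=\Delta_h\Delta_kG_1=0$. Hence $\Delta_kw_h=0$ everywhere, and $w_h$ is constant. This means that
$$G_1(a+h)-G_1(a)=G_1(h)-G_1(0)\qquad\text{for }|a|,|h|<\rho.$$
Being bounded, $G_1$ is affine on $(-\rho,\rho)$, and it is constant there because $\Delta_kG_1=0$.

So $g$ agrees on $(-\rho,\rho)$ with an element of $V+\mathbb Ru_{d+1}$. The assertion therefore holds on $J((-\rho,\rho))$. It extends to $J$ by (4) and part 2 of Lemma 5. □

**Proposition 3** *For every admissible $\chi$ there is a unique power chain (in logarithmic coordinates) that compares $x$ with $y$ by the sign of $\chi(\mu_{x,y})$.*

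**Proof:**
We show that for every $J$ as above one of the following holds.

(i) All elements of $J$ are null.

(ii) There is $\varepsilon=\pm1$ with $\operatorname{sgn}\nu=\varepsilon\operatorname{sgn}(\operatorname{lc}\nu)$ for all nonzero $\nu\in J$, or the same holds with the coefficient at the smallest point of the support.

(iii) There are $p_{d+1}\in\mathbb R$ and $\varepsilon=\pm1$ with $\operatorname{sgn}\nu=\varepsilon\operatorname{sgn}\langle\nu,u_{d+1}\rangle$ whenever $\nu\in J$ and $\langle\nu,u_{d+1}\rangle\ne0$.

Suppose first that (i) fails and that no element of $J$ has a finite exponent. By symmetry, assume that some $\mu\in J$ has exponent $\infty$. Let $0\neq\nu\in J$. By (3), $\nu*\mu$ is non-null and has exponent $\infty$. As it is also a combination of translates of $\nu$, the element $\nu$ is neither null nor of exponent $-\infty$. So $\nu$ has exponent $\infty$. Applying (3) to both factors gives
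$$\operatorname{sgn}(\operatorname{lc}\nu)\operatorname{sgn}\mu=\operatorname{sgn}(\operatorname{lc}\mu)\operatorname{sgn}\nu,$$
which is (ii).

Suppose next that some $\nu_0\in J$ has a finite exponent. If $\mu$ has an infinite exponent, then some translate of $\mu$ is $\asymp\nu_0*\mu=O(\nu_0)$, and so $\mu=O(\nu_0)$. Since $\mu\not\asymp\nu_0$, we get $\mu\ll\nu_0$. Therefore every $\gamma\ge|\nu_0|$ has a finite exponent.

The Borel set $\{(\omega,\omega'):\beta(\omega)=O(\beta(\omega'))\}$ and its transpose cover $\Omega^2$, so it is nonmeager. By the Kuratowski–Ulam theorem there is an $\omega'$ for which
$$E=\{\omega:\beta(\omega)=O(\beta(\omega'))\}$$
is nonmeager. The element $\gamma=|\nu_0|+|\beta(\omega')|$ of $J$, with absolute values taken in the order, has a finite exponent $p$. Hence the subgroup $\{\mu\in J:\mu=O(\gamma)\}$ is translation invariant. It contains $\beta(E)$, so by Lemmas 6 and 5 it equals $J$.

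Thus $L(\mu)=[\mu:\gamma]$ is defined on all of $J$. It is nonzero, $L\circ\beta$ is Borel, and
$$L(\delta_h*\mu)=[\delta_h*\mu:\delta_h*\gamma]\,[\delta_h*\gamma:\gamma]=e^{ph}L(\mu).$$
Lemma 7 gives (iii).

Now start with $d=0$ and $J=I$. As long as (iii) holds, append $(p_{d+1},\varepsilon)$ to the sequence and pass to the new $J$. If the process stops, (i) or (ii) completes a power chain. Suppose that it does not stop. The number $\langle\mu,u_k\rangle$ is the $j_k$-th derivative of $s\mapsto\sum_a\mu(a)e^{sa}$ at $p_k$. For $\mu\ne0$ this function has finitely many real zeros with multiplicity, so some $\langle\mu,u_k\rangle$ is nonzero. The infinite power chain therefore determines all signs.

For uniqueness, note that by Lemma 5 the functional $\langle\cdot,u_{d+1}\rangle$ never vanishes on all of $J$. So (ii) and (iii) exclude (i). In case (ii) all nonzero elements of $J$ have the same infinite exponent. In case (iii), by (4), the largest Archimedean class of $J$ has exponent $p_{d+1}$. Hence at each step the case and its data are determined by the signs. □

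It remains to combine this with the lexicographic tests of Section 4.

**Theorem 2** *Let $A=(0,\infty)$. A solution concept is scale invariant, Borel and has the reduction property if and only if it is defined by a power chain, possibly followed by one tie-breaker. It is symmetric if and only if there is no tie-breaker, and in this case the power chain is unique.*

**Proof:**
The listed orders are chains, so they have the reduction property by Theorem 1. They are clearly Borel. Scale invariance follows from (4) and the definitions. A power chain is symmetric, whereas a tie-breaker separates $(a,b)$ from $(b,a)$ for $a\neq b$. Uniqueness in the symmetric case is contained in Proposition 3.

For the converse we work on $\mathbb R$ with the notation of Section 4, and write $\psi(\mu_{x,y})=\psi(x,y)$. This is a homomorphism $I\to\Gamma$. The list is closed under reflections, since inverting the values replaces $(p_k,\varepsilon_k)$ by $(-p_k,(-1)^{j_k}\varepsilon_k)$. So we may apply reflections freely.

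By Lemma 3 the preorder $\sqsubseteq$ is trivial, $\le$ or $\ge$. If it is trivial, no pair is active. Then $\psi$ is admissible by Lemma 2, and Proposition 3 completes the proof. Assume now that $\sqsubseteq$ is $\le$ or $\ge$.

*The levels.* Give the interval $[a,b]$, $a<b$, the level $\ell(a,b)$. For rational $h>0$ call the intervals $[kh,(k+1)h]$, $k\in\mathbb Z$, *cells*. By translation invariance their levels are constant, strictly increasing or strictly decreasing in $k$. By part 3 of Lemma 1, a union of consecutive cells has the largest of their levels. So the behaviour is the same for $h$ and $h/n$, and hence for all rational $h$. Reflecting the values, we exclude the decreasing case.

For small $h$, any given interval contains a cell and is covered by finitely many cells. In the constant case there is thus only one level. In the increasing case, let $b>b'$. For small $h$, an interval $[a,b]$ contains a cell to the right of all cells meeting $[a',b']$, so $\ell(a,b)>\ell(a',b')$. Part 3 of Lemma 1 then shows that intervals with the same right end have the same level. So we are in one of two cases:

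(I) there is only one level;

(II) $\ell(a,b)$ is a strictly increasing function of $\max\{a,b\}$, for $a\ne b$.

Translations act transitively on the levels and preserve their directions. Reversing the numbering if necessary, we make all levels forward. Reversing the order if necessary, we make $\sqsubseteq$ equal to $\le$. The test of level $\ell(x,y)$ now compares $x_q$ with $y_q$. In case (I), $q$ is the first index with $x_q\ne y_q$. In case (II), it is the index of Definition 4.

*The power chain.* Write $\Gamma_t$ for $\Gamma_{\ell(t-1,t)}$, and let $\Gamma_\infty=\bigcup_t\Gamma_t$. Let $\mu=\mu_{x,y}$, where all entries of $x$ and $y$ are at most $t$. Put $(t,t-1)$ in front of $x$ and $(t-1,t)$ in front of $y$, or the other way round. By Lemma 2 the two resulting comparisons have opposite signs if $\psi(\mu)\in\Gamma_t$. Otherwise both have the sign of $\psi(\mu)$.

So the sign of $\psi(\mu)$ in $\Gamma/\Gamma_t$ is a Borel function of such $(x,y)$, and it is unchanged if $\mu$ and $t$ are translated together. Letting $t\to\infty$ shows that the induced homomorphism $I\to\Gamma/\Gamma_\infty$ is admissible. By Proposition 3 it defines a power chain. The ties of this chain correspond to the ideal $H=\psi^{-1}(\Gamma_\infty)$, and by Lemma 2 the chain decides all other comparisons correctly.

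*The tie-breaker.* In case (I) we have $\Gamma_t=\Gamma_\infty$. So by Lemma 2 the ties are broken by the lexicographic order.

In case (II), for $0\ne\mu\in H$ put
$$T(\mu)=\{c\ge0:\psi(\mu)\notin\Gamma_{M(\mu)+c}\}.$$
This is a bounded initial segment of $[0,\infty)$, and it is the same for all translates of $\mu$. We claim that it does not depend on $\mu$ at all. We also claim that, if it is nonempty, there is an $\varepsilon=\pm1$ with $\operatorname{sgn}\psi(\mu)=\varepsilon\operatorname{sgn}(\operatorname{lc}\mu)$ for all nonzero $\mu\in H$.

Assume $T(\mu)\ne\emptyset$ for some $\mu$. Given $h>0$, choose $c\in T(\mu)$ with $c+h\notin T(\mu)$. For $t=M(\mu)+a+c$ we get $\psi(\delta_a*\mu)\notin\Gamma_t$ and $\psi(\delta_{a-h}*\mu)\in\Gamma_t$. Hence $\psi(\delta_a*\mu)\gg\psi(\delta_{a-h}*\mu)$ for all $a$. For $0\ne\nu\in H$ it follows that $\psi(\nu*\mu)\asymp\psi(\delta_{M(\nu)}*\mu)$. Since $M(\nu*\mu)=M(\nu)+M(\mu)$, we obtain
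$$T(\nu*\mu)=T(\mu),\qquad\operatorname{sgn}\psi(\nu*\mu)=\operatorname{sgn}(\operatorname{lc}\nu)\operatorname{sgn}\psi(\mu).\tag{5}$$
If $T(\nu)$ were empty, all $\psi(\delta_a*\nu)$ with $a\le M(\mu)$ would lie in $\Gamma_{M(\nu)+M(\mu)}$. Then $T(\nu*\mu)$ would be empty, contrary to (5). So (5) also holds with $\mu$ and $\nu$ exchanged, and both claims follow.

Call the common segment $T$. Let $x\ne y$ with $\mu=\mu_{x,y}\in H$, and let $t$ and $q$ be as in Definition 4. If $\mu\ne0$ and $t-M(\mu)\in T$, then by Lemma 2 the comparison has the sign $\varepsilon\operatorname{sgn}(\operatorname{lc}\mu)$. Otherwise it has the sign of $x_q-y_q$. In the original coordinates this is a threshold order. □

The first consequence concerns the refinements of the sum left undetermined in [4].

**Corollary 1** *Let $A=\mathbb R$. The symmetric Borel concepts with the reduction property that commute with all maps $v\mapsto\lambda v+b$, $\lambda>0$, are exactly those which minimize lexicographically*
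$$\varepsilon_1\sum_qx_q,\quad\varepsilon_2\sum_qx_q^2,\quad\varepsilon_3\sum_qx_q^3,\quad\dots\qquad(\varepsilon_k=\pm1).$$
*The sequence may be empty, finite or infinite, and no power is skipped. An empty or finite sequence may be followed by the lexicographic comparison of the nonincreasingly or nondecreasingly sorted vectors, or by its reverse.*

**Proof:**
The logarithmic form of Theorem 2 gives a unique power chain, with functions $\varepsilon_ka^{j_k}e^{p_ka}$. Multiplying all values by $\lambda$ replaces each $p_k$ by $\lambda p_k$. By uniqueness all $p_k$ are zero, so $j_k=k$. The converse is immediate. □

The second consequence shows that, among symmetric scale invariant Borel concepts, a very weak form of regularity already singles out Lex-MO.

**Corollary 2** *Let $C$ be a symmetric concept as in Theorem 2 which minimizes for $Q=1$. Let $\alpha(Q)$ be the supremum of $\max_qx_q/\max_qy_q$ over all finite $X\subset(0,\infty)^Q$, $x\in C(X)$ and $y\in X$. Then one of the following holds: $C$ is Lex-MO; $\alpha(Q)=Q^{1/p}$ for some fixed $p>0$ and all $Q$; or $\alpha(Q)=\infty$ for all $Q\ge2$. In particular, $\alpha(Q)=Q^{o(1)}$ forces Lex-MO.*

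**Proof:**
Let $C$ differ from Lex-MO and let $Q\ge2$. The power chain either begins with an increasing function $g_1$, or it minimizes the smallest objective first. Compare $x=(b,\eta,\dots,\eta)$ with $y=(1,\dots,1)$ for small $\eta$. If $p_1=p>0$, then $x$ is preferred for every $b<Q^{1/p}$, while minimality of the $p$-norm gives $\alpha(Q)\le Q^{1/p}$. In all other cases $x$ is preferred for every $b$. □

We end the section by checking that none of the three assumptions of Theorem 2 can be dropped.

**Example 2** *Let $h:\mathbb R\to\mathbb R$ be additive and discontinuous. Table 2 lists three concepts, each of which violates exactly one assumption.*

| Solution concept | Reduction | Scale invariant | Borel |
|---|---|---|---|
| $\max_q x_q$ | no | yes | yes |
| $\sum_qe^{x_q}$ | yes | no | yes |
| $\sum_qx_q$, then $\sum_qh(\ln x_q)$ | yes | yes | no |

Table 2: Independence of the Assumptions

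*For the first row take $X=\{(2,1),(2,2)\}$. For the second, compare $\lambda(1,1)$ with $\lambda(3/2,1/4)$ for small and for large $\lambda$. For the third, $\ln(x_1x_2/(y_1y_2))$ runs through all real numbers along a continuous family of pairs with equal sums. If the concept were Borel, so would be $\operatorname{sgn}h$, and Lemma 3 would make $h$ monotone and hence continuous.*

## 6 Conclusions

We have determined all solution concepts with the reduction property, and listed explicitly those which are scale invariant and Borel. The proofs use that the concept is defined on all finite sets of objective vectors and for all numbers of objectives. They make no assertion about a fixed number of objectives, or about concepts defined only for convex problems.

Within this framework, a decision maker who insists on the reduction property has the following options.

- The decisions always come from a total preorder, composed of sum tests and lexicographic tests.
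- Apart from weights built into the objectives, only lexicographic tests can give one objective precedence over another.
- If the concept is also scale invariant and Borel, it is a power chain with at most one tie-breaker. It then either treats all objectives alike or always selects a single objective vector.
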